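\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf Scheduling of jobs with incompatibility graphs of bounded treewidth on any number of uniform machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study schedules of minimum length for $n$ jobs of arbitrary lengths on uniform machines, where two jobs adjacent in a given incompatibility graph must go to different machines. The number of machines and their speeds are part of the input. We prove that for every fixed $k$ the problem has a polynomial time approximation scheme on graphs of treewidth at most $k$, in particular on forests. Unless $\mathrm{FPT}=\mathrm{W}[1]$, there is no efficient approximation scheme, even on disjoint unions of paths. Unless $\mathrm{P}=\mathrm{NP}$, no ratio $n^{1/2-\eta}$ with fixed $\eta>0$ can be guaranteed in polynomial time on planar bipartite graphs, even for unit jobs and three machines. Thus, if $\mathrm{P}\neq\mathrm{NP}$, a minor-closed class of graphs admits an approximation scheme exactly when its treewidth is bounded, and otherwise it admits no constant ratio.
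\end{abstract}

\section{Introduction}
Picture an audit office that must examine the 500 departments of a company. Some departments are large and some are small, and the auditors work at very different paces. Nobody may examine both a department and the one to which it reports. How should the work be shared out so that the audit ends as early as possible? The forbidden pairs form a tree, and we shall see that this is enough to come within any fixed percentage of the optimum in polynomial time.

In scheduling terms, we have $n$ jobs and machines $M_1,\ldots,M_m$ of speeds $s_1\geq\cdots\geq s_m$. Job $v$ has a positive integer length $p_v$, and $p(U)$ denotes the total length of a set $U$ of jobs. The jobs are the vertices of an \emph{incompatibility graph} $G$. A \emph{schedule} is a partition of the jobs into independent sets $I_1,\ldots,I_m$, possibly empty. The \emph{load} of $M_i$ is $p(I_i)$, and we minimize the schedule length $C_{\max}=\max_i p(I_i)/s_i$. If $G$ belongs to a class $\mathcal G$, the problem is written $Q|G\in\mathcal G|C_{\max}$, with $Qm$ in place of $Q$ when $m$ is fixed.

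Our starting point is the paper of Furma\'nczyk and Kubale \cite{fk} on four machines, unit jobs and bipartite graphs of degree at most 4. Their first algorithm fills one fast machine by an exact graph algorithm and spreads the other jobs equitably over equal slow machines, and they extend it to more machines under similar assumptions on the speeds. This raises the question of which graphs allow nearly optimal schedules with no assumptions at all on the machines or the job lengths. We answer it for all minor-closed classes, using the same division of labor. We show that only $O(\log n)$ machines need individual treatment, and that the others can be handled in groups of equal speed.

Without incompatibilities the problem has a polynomial time approximation scheme (PTAS), due to Hochbaum and Shmoys \cite{hs}, and even an efficient one \cite{jansen}. Bodlaender, Jansen and Woeginger \cite{bjw} gave a $5/3$-approximation for trees on identical machines, and an approximation scheme for bounded treewidth on a \emph{fixed} number of identical machines. Furma\'nczyk et al.\ \cite{block} extended the latter to a fixed number of unrelated machines, and gave a PTAS on uniform machines for block graphs with a bounded number of blocks. For bounded treewidth, the case of unit jobs on identical machines is polynomial \cite{bf}, and the related bin packing problem has an asymptotic scheme \cite{jansenbp}. On uniform machines, Pikies and Kubale \cite{pk} obtained ratio 2 for the graphs and jobs of \cite{fk}. Pikies and Furma\'nczyk \cite{pf} obtained ratio $\sqrt{\sum p_v}$ for all bipartite graphs and showed that the exponent $1/2$ is best possible. We know of no published constant ratio for arbitrary jobs on arbitrarily many uniform machines, even when $G$ is a forest.

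Section \ref{hard} contains two lower bounds: planar bipartite graphs admit no ratio $n^{1/2-\eta}$ unless $\mathrm P=\mathrm{NP}$, and disjoint unions of paths admit no efficient scheme unless $\mathrm{FPT}=\mathrm W[1]$. Section \ref{few} treats graphs of bounded treewidth on $O(\log n)$ machines. Section \ref{many} removes the restriction on the machines and proves the main result, a PTAS for every fixed bound on the treewidth (Theorem \ref{main}), together with the classification of minor-closed classes (Corollary \ref{dich}). We close with some remarks on the scope of the method.

\section{Hardness proofs}\label{hard}
We first fix some terminology. A \emph{PTAS} finds, for every fixed $\eps>0$, a schedule of length at most $1+\eps$ times the optimum $C^*_{\max}$ in polynomial time. It is \emph{efficient} (an EPTAS) if its running time is a computable function of $\eps$ times a polynomial that does not depend on $\eps$. Logarithms without a base are binary, and $|x|$ is the sum of the coordinates of a nonnegative vector $x$.

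For treewidth and tree decompositions we refer to \cite{cygan}. A graph of treewidth at most $k$ can be properly colored with $k+1$ colors in polynomial time, and the number $e(U)$ of edges inside any vertex set $U$ satisfies
\begin{equation}\label{sparse}
e(U)\leq k|U|.
\end{equation}
A minor-closed class either has bounded treewidth or contains all planar graphs \cite{rs}.

Kratochv\'\i l \cite{krat} proved that it is NP-complete to decide whether a partial 3-coloring of a planar bipartite graph extends to a proper 3-coloring. Our first reduction follows the plan of \cite{pf}, where general bipartite graphs are considered. We attach only trees, so planarity is preserved.

\begin{theorem}\label{planar}
Fix $m\geq3$ and $0<\eta<1/2$. Unless $\mathrm P=\mathrm{NP}$, the problem $Qm|p_v=1,G=planar\ bipartite|C_{\max}$ has no polynomial time $n^{1/2-\eta}$-approximation algorithm.
\end{theorem}
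\begin{proof}
Take a partially 3-colored planar bipartite graph. At a vertex precolored 3, forbid the colors 1 and 2. At a vertex precolored 1 or 2, forbid the other of these two colors, and attach a new pendant vertex at which both are forbidden. The resulting graph $G_0$, with $N$ vertices, has a proper 3-coloring avoiding the forbidden colors if and only if the partial coloring extends.

Put $\rho=\lceil(24N^3)^{1/(4\eta)}\rceil$, $y=2\rho N$, $z=7\rho N$ and $x=yz/2$. Wherever color 1 is forbidden, attach $x$ leaves. Wherever color 2 is forbidden, attach $y$ new \emph{middle} vertices, each with $z$ leaves of its own. We obtain a planar bipartite graph $G$ with $n\leq24\rho^2N^3$ vertices, and so $n^{1/2-\eta}\leq\rho$. Let $s_1=24\rho^2N^3$, $s_2=2Ny$, $s_3=N$, and let all further speeds be $1/(\rho+1)$.

If $G_0$ has the required coloring, assign color $i$ to $M_i$, the middle vertices to $M_2$ and the attached leaves to $M_1$. This is a schedule of length at most 1.

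Conversely, consider a schedule of length at most $\rho$. It uses only three machines, $M_3$ has at most $\rho N=y/2$ jobs, and at most $3\rho Ny<x$ jobs lie outside $M_1$. Hence no vertex at which 1 is forbidden lies on $M_1$. If a vertex at which 2 is forbidden lay on $M_2$, then at least $y/2$ of its middle vertices would lie on $M_1$, and $x$ leaves would lie outside $M_1$. So the schedule gives the required coloring of $G_0$, and a $\rho$-approximation decides whether one exists.
\end{proof}

In the \texttt{Multidimensional Subset Sum} problem we are given $N$ vectors and a target $t$ in $\mathbb Z_{\geq0}^d$, and we ask whether some of the vectors add up to $t$. This problem is W[1]-hard with parameter $d$, even if all numbers are written in unary \cite{gko}.

\begin{theorem}\label{noeptas}
Unless $\mathrm{FPT}=\mathrm W[1]$, the problem $Q|G=disjoint\ paths|C_{\max}$ has no \emph{EPTAS}.
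\end{theorem}
\begin{proof}
Let $S$ be the sum of the $N$ vectors. We may assume that $t\leq S$. Put $\omega=4d+2$. For $1\leq i\leq\omega$, a job of \emph{kind} $i$ has length $\omega+i$, and a \emph{slow machine} of kind $i$ has speed $\omega+i$.

For each given vector $x$ build a path $u_1w_1u_2w_2\ldots u_aw_a$ with $a=2|x|+2$. The pair $(u_1,w_1)$ has kinds $(\omega-1,\omega)$ and the pair $(u_a,w_a)$ has kinds $(\omega,\omega-1)$. Between them there are, for each $j\leq d$, exactly $x_j$ pairs of kinds $(4j-1,4j)$ and $x_j$ pairs of kinds $(4j-2,4j-3)$.

There is one fast machine, whose speed is the total length of all jobs. There are $N$ slow machines of each of the kinds $\omega-1,\omega$. For each $j$ there are $t_j$ slow machines of each of the kinds $4j-3,4j$, and $S_j-t_j$ of each of the kinds $4j-2,4j-1$. The number of slow machines equals the number of pairs.

Suppose that some of the vectors add up to $t$. Put the $w$-jobs of their paths, and the $u$-jobs of the other paths, on slow machines of the same kinds. The fast machine takes the rest, and the length is 1.

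Now take a schedule of length less than $1+1/(2\omega)$. A slow machine holds at most one job, whose kind does not exceed its own. At least one job of each pair is on a slow machine, so by counting exactly one is. If it is $u_i$ and $i<a$, then $w_i$ is on the fast machine, so $u_{i+1}$ is on a slow one. Thus each path sends to the slow machines a set $\{w_1,\ldots,w_i,u_{i+1},\ldots,u_a\}$ with $0\leq i\leq a$. This set contains one job of kind $\omega$ if $i\in\{0,a\}$, and two otherwise. Only $N$ such jobs can be placed, so $i\in\{0,a\}$ for every path.

Let $y$ be the sum of the vectors with $i=a$. For each $j$, the slow machines hold exactly as many jobs of kinds above $4j$ as there are machines of these kinds. Comparing jobs and machines of kinds at least $4j$, we get $y_j\leq t_j$. For kinds at least $4j-2$ we get $y_j+2(S_j-y_j)\leq t_j+2(S_j-t_j)$. Hence $y=t$.

An EPTAS with $\eps=1/(3\omega)$ would therefore solve the subset sum problem in fixed-parameter time.
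\end{proof}

\section{Algorithm for the case $m=O(\log n)$}\label{few}
A dynamic program over a tree decomposition has to record one load per machine. Rounding to powers of a number close to 1, as in Lampis \cite{lampis}, leaves $(\log n/\eps)^{O(m)}$ load vectors, which is too many for $m$ of order $\log n$. We need a bound with a constant base. In Section \ref{many} we shall also need different accuracies in different coordinates.

We use a version of the tree labeling problem of Dinitz, Kortsarz and Li \cite{dkl}. We are given a rooted tree in which each inner node has two children, and a finite set of labels. Each inner node has a list of permitted triples of labels for itself and its children. Each leaf has a list of permitted labels, and each of these has a cost in $\mathbb Q^d_{\geq0}$. A labeling is \emph{admissible} if it obeys all the lists. Its \emph{cost} is the sum of the costs at the leaves. Finally, we are given budgets $b_j>0$ and accuracies $0<\eps_j\leq1/2$ for $j=1,\ldots,d$. Put
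$$E=\prod_{j=1}^d1/\eps_j\geq2^d .$$

The idea is to split a labeling repeatedly into pieces of at most half the total cost, as in the depth reduction for arithmetic circuits \cite{vsbr}. For each piece we keep only the labelings that minimize one of a small family of barrier functions. The analysis exchanges the pieces of a good labeling one at a time, in the manner of recursive greedy algorithms \cite{cp}.

\medskip\noindent\emph{Normalization.} Scale the costs so that all $b_j=1$. Replace each $\eps_j$ by the power of 2 in $(\eps_j/4,\eps_j/2]$, which at most cubes $E$. Round the leaf costs down to multiples of $1/N$, where $N$ is the new $E$ times the number of leaves. Coordinate $j$ of the cost of any labeling drops by at most the new $\eps_j$. It therefore suffices to find an admissible labeling with rounded cost below $1+\eps_j$ in each coordinate $j$.

\medskip\noindent\emph{Pieces and rules.} A \emph{piece} is either the subtree $T_u$ rooted at a node $u$, or the tree $T_{u,v}$ obtained from $T_u$ by deleting everything below a proper descendant $v$ of $u$. The node $v$ is called the \emph{hole}. It receives a label, but its own list and cost are ignored. The remaining nodes are the \emph{own nodes} of the piece.

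A \emph{type} consists of a piece, labels for its root and its hole (if any), and a \emph{mass} $\mu\in\{0,1/N,\ldots,d\}$. A labeling of this type is an admissible labeling of the piece with the prescribed labels and with cost $x$ satisfying $|x|=\mu$. A type is \emph{trivial} if $\mu=0$ or its piece is a single leaf. All labelings of a trivial type have the same cost, and ordinary dynamic programming finds one if there is any.

A \emph{rule} for a nontrivial type $\tau$ of mass $\mu$ partitions its own nodes into at most two single inner nodes and the own nodes of at most five pieces. It gives types $\tau_1,\ldots,\tau_q$ to these pieces and permitted triples to the single nodes. All prescribed labels must agree with one another and with $\tau$, the masses must add up to $\mu$, and each $\tau_i$ must be trivial or have mass at most $\mu/2$. Any labelings of types $\tau_1,\ldots,\tau_q$ can then be glued into a labeling of type $\tau$. The numbers of types and rules are polynomial in the input size and $E$.

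Every labeling of a nontrivial type arises from some rule. Indeed, call a node \emph{heavy} if the part of the piece rooted at it has mass more than $\mu/2$. In $T_u$, take a deepest heavy node $w$. It splits the piece into $T_{u,w}$ and either the leaf $w$, or the single node $w$ and the subtrees of its two children. In $T_{u,v}$, take the last heavy node $w$ on the path from $u$ to $v$. Let $w'$ be its child on this path and $w''$ its other child. We obtain the single node $w$ and the pieces $T_{u,w}$, $T_{w',v}$ and $T_{w''}$. If $w''$ is heavy, split $T_{w''}$ at a deepest heavy node as before. Pieces without own nodes are omitted.

\medskip\noindent\emph{Tests.} For $t\in\mathbb R^d$ let
$$\Phi(t)=\sum_{j=1}^d\frac{\eps_j}{t_j}$$
if all $t_j>0$, and $\Phi(t)=\infty$ otherwise. For integers $\ell\geq0$ put
$$\gamma_\ell=2^{-\lfloor\ell/11\rfloor},\qquad \eta_{\ell,j}=\frac{\eps_j^3\gamma_\ell^4}{8},\qquad \sigma_{\ell,j}=\sum_{i<\ell}\eta_{i,j},\qquad \beta_\ell=600d\sum_{i<\ell}\sqrt{\gamma_i}.$$
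Note that $2^{-\ell}\leq\gamma_\ell^{11}$, $\sum_\ell\gamma_\ell=22$ and $\beta_\ell=O(d)$. Let $Z_\ell$ be the set of all $z\in(0,2]^d$ for which there are integers $e_j\geq0$ with $\sum_je_j\leq\beta_\ell$ such that each $z_j+\sigma_{\ell,j}$ is an integer multiple of $\eps_j^{10}2^{-e_j}$. There are at most $2^{\beta_\ell+d}$ choices of the $e_j$, and each gives at most $2^{\beta_\ell+d}E^{10}$ vectors. So $Z_\ell$ can be listed, and $|Z_\ell|=E^{O(1)}$. Let $Z$ be the union of the $Z_\ell$ with $\ell\leq\log(dN)$.

\begin{algorithm}
\caption{Labeling within budgets}
\textbf{Input:} A normalized instance of the labeling problem.\\
\textbf{Output:} An admissible labeling, or failure.
\begin{enumerate}
\item For each trivial type $\tau$, put one labeling of this type, if there is any, into a table $A(\tau)$.
\item Take the nontrivial types $\tau$ in order of increasing mass. For each rule for $\tau$, glue labelings from $A(\tau_1),\ldots,A(\tau_q)$ in all ways to obtain candidates. For each $z\in Z$, put into $A(\tau)$ a candidate whose cost $y$ minimizes $\Phi(z-y)$.
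\item Return a stored labeling of the whole tree whose cost satisfies $y_j<1+\eps_j$ for all $j$. If there is none, report failure.
\end{enumerate}
\end{algorithm}

In the next lemma, $x$ is the cost of one piece and $a$ is the total cost of the other pieces of a rule. The lemma passes a test down to that piece with little loss.

\begin{lemma}\label{round}
Let $z\in Z_\ell$ and $a,x\geq0$, where $|a|\leq d2^{-\ell}$ and $\Phi(z-a-x)\leq67d$. Then there is $z'\in Z_{\ell+1}$ such that
\begin{equation}\label{r1}
\Phi(z'-x)\leq\Phi(z-a-x)+\gamma_\ell d
\end{equation}
and, for every $y\geq0$ with $\Phi(z'-y)<\infty$,
\begin{equation}\label{r2}
\Phi(z-a-y)-\Phi(z-a-x)\leq\Phi(z'-y)-\Phi(z'-x)+\gamma_\ell|x|.
\end{equation}
\end{lemma}
\begin{proof}
Write $\gamma=\gamma_\ell$, $\eta_j=\eta_{\ell,j}$ and $t=z-a-x\in(0,2]^d$. Let $\rho_j$ be the largest power of 2 not exceeding $\frac\gamma8\min\{t_j,\eps_j\gamma\}^3$, and put
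$$z'_j=z_j-\rho_j\bigl(1+\lfloor a_j/\rho_j\rfloor\bigr).$$
Then $0<z_j-a_j-z'_j\leq\rho_j\leq\gamma t_j^3/8\leq t_j/2$. Hence $z'_j-x_j\geq t_j/2$ and $z'\in(0,2]^d$. For $\xi<z'_j$ define
$$g_j(\xi)=\frac1{z'_j-\xi}-\frac1{z_j-a_j-\xi}.$$
We have $g_j(x_j)\leq2\rho_j/t_j^2\leq\gamma$, which gives (\ref{r1}). The function $g_j$ is increasing, and on $[0,x_j]$ its derivative is at most $2\rho_j/(t_j/2)^3\leq2\gamma$. Therefore $g_j(x_j)-g_j(y_j)\leq2\gamma x_j$. Multiplying by $\eps_j\leq1/2$ and summing over $j$, we get (\ref{r2}).

It remains to show that $z'\in Z_{\ell+1}$. The difference between $z'_j+\sigma_{\ell+1,j}$ and $z_j+\sigma_{\ell,j}$ is
$$\Delta_j=\eta_j-\rho_j\bigl(1+\lfloor a_j/\rho_j\rfloor\bigr).$$
This is a multiple of $\rho_j$, since $\eta_j$ is a power of 2 and $\eta_j\geq\rho_j$. Let $e'_j\geq0$ be the least integer such that $\Delta_j$ is a multiple of $\eps_j^{10}2^{-e'_j}$. It suffices to prove that $\sum_je'_j\leq600d\sqrt\gamma$. We use the inequality $\log w\leq2\sqrt w$.
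\begin{description}
\item[\textnormal{\emph{Case} 1:}] $t_j\geq\eps_j\gamma$.

Here $\rho_j=\eta_j$. If $a_j<\eta_j$ then $\Delta_j=0$, and if $\gamma\geq\eps_j$ then $\eta_j\geq\eps_j^{10}$. In both situations $e'_j=0$. Otherwise $a_j\geq\eta_j\geq\gamma^{10}$ and $e'_j\leq10\log(1/\gamma)$. This happens for at most $|a|/\gamma^{10}\leq d\gamma$ coordinates, which together contribute at most $20d\sqrt\gamma$.

\item[\textnormal{\emph{Case} 2:}] $t_j<\eps_j\gamma$.

Put $w_j=\eps_j/t_j>1/\gamma$. Then $\rho_j>\gamma t_j^3/16\geq\eps_j^{10}w_j^{-4}$, so $e'_j\leq4\log w_j\leq8w_j\sqrt\gamma$. These coordinates contribute at most $8\sqrt\gamma\,\Phi(t)\leq536d\sqrt\gamma$.\qedhere
\end{description}
\end{proof}

\begin{theorem}\label{budget}
If some admissible labeling has cost at most $b_j$ in every coordinate $j$, then \emph{\texttt{Algorithm 1}} finds one of cost at most $(1+\eps_j)b_j$ in every coordinate $j$. Its running time is polynomial in the input size and $E$.
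\end{theorem}
\begin{proof}
Each table has at most $|Z|$ entries and each rule gives at most $|Z|^5$ candidates, so the running time is as stated. We work with the normalized instance. Put
$$\Gamma_\ell=\sum_{i\geq\ell}\gamma_i\leq22,\qquad\Lambda_0=d,\qquad\Lambda_{\ell+1}=\Lambda_\ell+22d2^{-\ell}+\gamma_\ell d.$$
Then $\Lambda_\ell\leq67d$ for all $\ell$. We prove the following claim.

\emph{Let $\tau$ be a type of mass $\mu$ that is trivial or satisfies $\mu\leq d2^{-\ell}$. Let $x$ be the cost of a labeling of type $\tau$, and let $z\in Z_\ell$ satisfy $\Phi(z-x)\leq\Lambda_\ell$. Then $A(\tau)$ contains a labeling of cost $y$ with $\Phi(z-y)\leq\Phi(z-x)+\Gamma_\ell\mu$.}

For trivial types we have $y=x$. For the others we use induction on $\mu$, and note that $z\in Z$ because $\mu\geq1/N$. Some rule gives $x=x^1+\cdots+x^q$, where $x^i$ is the cost of a labeling of type $\tau_i$ and mass $\mu_i$. We replace the $x^i$ in turn by costs $y^i$ of labelings from $A(\tau_i)$, increasing $\Phi$ by at most $\Gamma_\ell\mu_i$ in step $i$.

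In step $i$ let $a=y^1+\cdots+y^{i-1}+x^{i+1}+\cdots+x^q$. Then $|a|\leq\mu$, and the earlier steps give
$$\Phi(z-a-x^i)\leq\Lambda_\ell+22\mu\leq\Lambda_{\ell+1}-\gamma_\ell d.$$
Apply Lemma \ref{round} to $z$, $a$ and $x^i$. By (\ref{r1}) we have $\Phi(z'-x^i)\leq\Lambda_{\ell+1}$. The claim for $\tau_i$ and $\ell+1$ now gives $y^i$ with $\Phi(z'-y^i)\leq\Phi(z'-x^i)+\Gamma_{\ell+1}\mu_i$. By (\ref{r2}),
$$\Phi(z-a-y^i)\leq\Phi(z-a-x^i)+\Gamma_\ell\mu_i,$$
as required. The vector $y^1+\cdots+y^q$ is the cost of a candidate in Step 2, and the candidate stored for $z$ is at least as good. This proves the claim.

Finally, let $x\leq(1,\ldots,1)$ be the cost of an admissible labeling of the whole tree, and let $z=(1+\eps_1,\ldots,1+\eps_d)\in Z_0$. Then $|x|\leq d$ and $\Phi(z-x)\leq d$. The claim gives a stored labeling with $\Phi(z-y)<\infty$, that is, with $y_j<1+\eps_j$ for all $j$.
\end{proof}

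\begin{corollary}\label{logm}
Fix $k$ and $0<\eps\leq1/2$. Let $G$ have treewidth at most $k$, let $m=O(\log n)$, and let $c_1,\ldots,c_m>0$ be given. If some schedule has loads at most $c_i$, then a schedule with loads at most $(1+\eps)c_i$ can be found in polynomial time.
\end{corollary}
\begin{proof}
Compute a nice tree decomposition of width at most $k$ with empty root and leaf bags \cite{bod,cygan}. Each inner node introduces a vertex, introduces an edge, forgets a vertex, or joins two equal bags. Every edge is introduced once and every vertex is forgotten once.

A label of a node assigns a color, here a machine, to each job of its bag. The lists require that adjacent nodes agree on their common jobs and that the ends of an introduced edge get different machines. Give each node with one child a new leaf as a second child. If the node forgets a job $v$, the label of this leaf must be the machine $M_i$ of $v$, and it costs $p_v$ in coordinate $i$. All other costs are zero. Admissible labelings correspond to schedules, and their costs are the load vectors. Apply Theorem \ref{budget}, noting that $E=\eps^{-m}$ is polynomial in $n$.
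\end{proof}

\section{Algorithms for any number of machines}\label{many}
From now on $G$ has treewidth at most $k$, where $k\geq1$ is fixed, and $\eps=1/r$ for a fixed integer $r\geq4$. We may assume that $m\leq n$, since only the $n$ fastest machines are needed. We use the following constants, which depend only on $k$ and $\eps$:
$$\delta=\frac{\eps}{6(k+1)},\qquad K_0=\frac{8kr}{\delta},\qquad P=(r^2+1)^r,\qquad Y=LPK_0,\qquad K=2YP.$$
Here $L$ is the least positive integer such that
\begin{equation}\label{defL}
4K_0(P+1)(r+1)(1+\eps)^{-L}\leq\eps.
\end{equation}
We shall often use the identity $\sum_{i\geq0}(1+\eps)^{-i}=r+1$.

As in \cite{hs}, we work with a trial length $T$. The \emph{capacity} $c_i$ of $M_i$ is $Ts_i$ rounded up to an integer power of $1+\eps$. A schedule \emph{fits} if its loads are at most $c_i$. Our aim is to find a schedule with loads at most $(1+7\eps)c_i$ whenever some schedule fits.

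First we show that $O(\log n)$ machines suffice if the capacities fall quickly. The counting is the one that bounds First-Fit coloring on sparse graphs \cite{irani}. Put
$$J=K\Bigl\lceil\log_{1+\eps}\frac{K(r+1)}{\eps}\Bigr\rceil,\qquad R=2k(\lfloor\log n\rfloor+1),$$
$$H=(R+1)J+K\Bigl\lceil\log_{1+\eps}\frac n\eps\Bigr\rceil=O(\log n).$$

\begin{lemma}\label{head}
Suppose that $m>H$ and that no $K$ of the machines $M_1,\ldots,M_H$ have equal capacity. If some schedule fits, then there is a schedule on $M_1,\ldots,M_H$ with loads at most $(1+2\eps)c_i$.
\end{lemma}
\begin{proof}
We have $c_{i+K}\leq c_i/(1+\eps)$ whenever $i+K\leq H$. So for $1\leq t\leq R$ the machines of index at least $(t+1)J$ have total capacity at most
$$K(r+1)c_{(t+1)J}+nc_H\leq2\eps c_{tJ}.$$
Start from a schedule that fits, and do the following for $t=1,\ldots,R$. As long as some job on a machine of index at least $(t+1)J$ has no neighbor on $M_{tJ}$, move it to $M_{tJ}$. This adds at most $2\eps c_{tJ}$ to the load of $M_{tJ}$, and later rounds do not touch this machine.

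Let $U_t$ be the set of jobs that end up on machines of index at least $tJ$. Jobs move only to smaller indices, so for $t\leq R$ every job of $U_{t+1}$ has a neighbor on $M_{tJ}$. If $t+2k\leq R+1$, then every job of $U_{t+2k}$ has at least $2k$ neighbors in $U_t\setminus U_{t+2k}$. By (\ref{sparse}), $2k|U_{t+2k}|\leq k|U_t|$. Thus $|U_{R+1}|\leq n2^{-R/(2k)}<1$.
\end{proof}

Next we consider many machines of one capacity $\kappa$. Counting jobs is not enough here. For example, the $q$ unit leaves of a star fill $q$ machines of capacity 1, and the center cannot join any of them, however short it is. We show that jobs of high degree are few and that they are the only obstacle. Sparsity is used in a similar way in \cite{jansenbp}, but there additional bins may be opened, whereas we have no spare machine.

\begin{lemma}\label{degree}
If $q\geq K_0$ and $B$ is a set of at most $rq$ jobs, then at most $K_0$ jobs have more than $\delta q/2$ neighbors in $B$.
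\end{lemma}
\begin{proof}
Let $W$ be the set of these jobs. By (\ref{sparse}), $|W|\delta q/2\leq2e(W\cup B)\leq2k(|W|+rq)$. Since $\delta q\geq8k$, we get $|W|\delta q/4\leq2krq$.
\end{proof}

A \emph{pattern} is a vector $\pi=(\pi_0,\ldots,\pi_{r-1})$ of multiples of $\eps^2$ in $[0,1]$ with sum at most $1+\eps$. There are at most $P$ patterns. A machine of capacity $\kappa$ and load at most $\kappa$ determines a pattern as follows. Call its jobs \emph{long} if their length exceeds $\eps\kappa$, and \emph{short} otherwise. There are at most $r-1$ long jobs. List the total length of the short jobs and then the lengths of the long jobs, and pad the list with zeros. Divide by $\kappa$ and round each entry up to a multiple of $\eps^2$.

\begin{lemma}\label{pack}
Let $q\geq K_0$, let $\pi$ be a pattern, and let $B_1,\ldots,B_{r-1},S$ be disjoint sets of jobs. Put $B=B_1\cup\cdots\cup B_{r-1}$, and suppose that
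\begin{enumerate}[(a)]
\item each $B_i$ has at most $q$ jobs, all of length at most $\pi_i\kappa$;
\item the jobs of $S$ have length at most $\eps\kappa$, and $p(S)\leq q(\pi_0+4\eps)\kappa$;
\item each job of $B\cup S$ has at most $\delta q$ neighbors in $B$.
\end{enumerate}
Then $B\cup S$ can be scheduled in polynomial time on $q$ machines with loads at most $(1+7\eps)\kappa$.
\end{lemma}
\begin{proof}
Pad each $B_i$ with isolated dummy jobs to size $q$. We place $B_1,\ldots,B_{r-1}$ in turn, with one job of each set on each machine. When $B_i$ is placed, a job is blocked by its neighbors on at most $\delta q\leq q/2$ machines, and a machine blocks at most $r\delta q\leq q/2$ jobs. So the bipartite graph of allowed job--machine pairs has minimum degree at least $q/2$, and by Hall's theorem it has a perfect matching.

Now split $S$ into independent sets $S_0,\ldots,S_k$ and put $f=(\pi_0+4\eps)\kappa\leq2\kappa$. Reserve for $S_a$ its own
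$$\lfloor p(S_a)/(f+\eps\kappa)\rfloor+\lfloor\delta q\rfloor+1$$
machines. There are enough machines, because these numbers add up to at most
$$\frac{qf}{f+\eps\kappa}+(k+1)(\delta q+1)\leq q\Bigl(1-\frac\eps3\Bigr)+2(k+1)\delta q=q.$$
Put each job of $S_a$ in turn on a reserved machine that holds none of its neighbors and has so far received less than $f+\eps\kappa$ from $S_a$. The first condition excludes at most $\lfloor\delta q\rfloor$ machines and the second at most $\lfloor p(S_a)/(f+\eps\kappa)\rfloor$, so this is always possible. The final loads are at most $(\pi_1+\cdots+\pi_{r-1})\kappa+f+2\eps\kappa\leq(1+7\eps)\kappa$.
\end{proof}

We turn to the remaining case, in which $m>H$ and some $K$ of the first $H$ machines have equal capacity. Let $\kappa_0$ be the largest capacity shared by at least $K$ machines. Fewer than $H$ machines have a larger one. For $h\geq0$, \emph{class} $h$ consists of the machines of capacity $\kappa_h=\kappa_0(1+\eps)^{-h}$. Put
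$$D=\max\{L,\lceil\log_{1+\eps}(n/\eps)\rceil\}=O(\log n).$$
A \emph{group} is a pair $g=(h,\pi)$, where $0\leq h\leq D$ and $\pi$ is a pattern. It is \emph{upper} if $h<L$ and \emph{lower} otherwise. We shall guess the numbers of machines in the upper groups exactly. In a lower group we allow an error equal to the number of much faster machines that can share the surplus.

Precisely, a \emph{plan} consists of the following data.
\begin{itemize}
\item A set $X$ of at most $3YLP$ machines. These machines and all machines of capacity above $\kappa_0$ are \emph{named}. The other machines of classes $0,\ldots,D$ are \emph{pooled}. Let $m_h$ be the number of pooled machines of class $h$, and let $N_h=m_0+\cdots+m_h$. We require $m_0\geq1$. Put $t_h=0$ for $h<L$ and $t_h=N_{h-L}$ for $h\geq L$.
\item An integer $q_g\geq0$ for each group. For $h<L$, the numbers $q_{(h,\pi)}$ add up to $m_h$, and each is either 0 or at least $K_0$. For $h\geq L$, they add up to at most $m_h$, and each is a multiple of $t_h$.
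\end{itemize}
The product of the ratios $N_h/N_{h-L}$ telescopes, and so
\begin{equation}\label{tele}
\prod_{h=L}^D\frac{N_h}{N_{h-L}}\leq n^L.
\end{equation}
There are polynomially many choices for $X$ and for the upper groups. In a lower group, $q_g$ takes at most $2N_h/N_{h-L}$ values, which gives at most $(2^Dn^L)^P$ choices in all. Hence all plans can be listed in polynomial time.

Given a plan, we color the jobs, not necessarily properly. The colors are the named machines, the pairs $(g,i)$ with $0\leq i\leq r-1$, and one more color $*$. A coloring \emph{follows} the plan if the conditions below hold for all named machines and all groups $g=(h,\pi)$.
\begin{enumerate}[(F1)]
\item The jobs colored with a named machine $M_i$ are independent and have total length at most $c_i$.
\item For $i\geq1$, color $(g,i)$ has at most $q_g+t_h$ jobs, each of length at most $\pi_i\kappa_h$.
\item The jobs of color $(g,0)$ have length at most $\eps\kappa_h$ each, and at most $(q_g+t_h)\pi_0\kappa_h$ in total.
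\item Each job of color $*$ has length at most $\eps\kappa_0/n$.
\item If $g$ is upper, then every job whose color is not a named machine has at most $\delta q_g$ neighbors with colors $(g,1),\ldots,(g,r-1)$.
\end{enumerate}
The coloring \emph{nearly follows} the plan if the same holds with the bounds on total length in (F1) and (F3) multiplied by $1+\eps$, and with $q_g+2t_h$ in (F2).

\begin{lemma}\label{exists}
If some schedule fits, then some coloring follows some plan.
\end{lemma}
\begin{proof}
Take a schedule that fits. Each machine of classes $0,\ldots,D$ belongs to the group given by its class and its pattern. Let $q^*_g$ be the number of machines in group $g$. Call an upper group \emph{large} if $q^*_g\geq2Y$. Class 0 has at least $K=2YP$ machines, so it contains a large group.

Put into $X$ all machines of the upper groups that are not large. There are at most $2YLP$ of them. For each large group $g$, also put into $X$ every machine holding a job with more than $\delta q^*_g/2$ neighbors among the long jobs of $g$. By Lemma \ref{degree}, this adds at most $LPK_0=Y$ machines in all.

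For an upper group, let $q_g$ be the number of its machines outside $X$. This number is 0 if $g$ is not large. If $g$ is large, then $q_g\geq q^*_g-Y\geq q^*_g/2\geq K_0$. In particular, $m_0\geq1$. For a lower group, let $q_g$ be the number of its machines outside $X$, rounded down to a multiple of $t_h$. We have defined a plan, and each group has at most $q_g+t_h$ pooled machines.

Color each job on a named machine with that machine. On a pooled machine of group $g$, give the short jobs color $(g,0)$ and the $i$-th long job color $(g,i)$. All other jobs lie on machines of capacity at most $\eps\kappa_0/n$, and they get color $*$. Conditions (F1)--(F4) are immediate. For a large group, (F5) follows from the choice of $X$, since $\delta q^*_g/2\leq\delta q_g$. The colors of the other upper groups are unused.
\end{proof}

\begin{lemma}\label{find}
Given a plan that is followed by some coloring, a coloring that nearly follows it can be found in polynomial time.
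\end{lemma}
\begin{proof}
We use the encoding from Corollary \ref{logm} with the present colors. The ends of an edge are now only forbidden to share a named machine. The bounds on individual lengths in (F2)--(F4) are enforced by the lists at the leaves, and colors whose budget is zero are not permitted.

To enforce (F5), we add to each label a counter for each job $v$ of the bag and each upper group $g$. It counts the edges introduced in the subtree of the node that join $v$ to jobs with colors $(g,1),\ldots,(g,r-1)$. The counters start at zero, are updated when an edge is introduced, and are added at join nodes. When $v$ is forgotten, all its edges have been introduced, and we check (F5) for $v$. A label has at most $(k+1)LP$ counters, so there are polynomially many labels.

Each bound on a total length or a number of jobs in (F1)--(F3) becomes a budget, and there are $O(\log n)$ of them. For (F1) and (F3) we use accuracy $\eps$. For (F2) in an upper group we use accuracy $1/(2n)$, so the integer bound $q_g\leq n$ is met exactly. For (F2) in a lower group we use accuracy
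$$\frac{t_h}{2(q_g+t_h)}\geq\frac{N_{h-L}}{4N_h},$$
which allows at most $q_g+2t_h$ jobs. By (\ref{tele}),
$$E\leq r^{O(\log n)}\,(2n)^{LPr}\,(4^Dn^L)^{Pr}.$$
This is polynomial in $n$, and Theorem \ref{budget} applies.
\end{proof}

Such a coloring is turned into a schedule by \texttt{Algorithm 2}. In it, a \emph{bundle} is just a set of jobs, which need not be independent.

\begin{algorithm}
\caption{Scheduling according to a plan}
\textbf{Input:} A plan and a coloring that nearly follows it.\\
\textbf{Output:} A schedule with loads at most $(1+7\eps)c_i$.
\begin{enumerate}
\item Give each named machine the jobs of its color. Give each group $g$ its own $q_g$ pooled machines of its class, and let $S^g,B^g_1,\ldots,B^g_{r-1}$ be the jobs of colors $(g,0),(g,1),\ldots,(g,r-1)$. In each class $h\geq L$, the pooled machines left over form a \emph{spare} lower group, with zero pattern and initially no jobs.
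\item Split the jobs of each lower group $g=(h,\pi)$ that is not spare into $q_g+2t_h$ bundles. Put at most one job of each $B^g_i$ into each bundle. Add the jobs of $S^g$ one by one, always to a bundle with the least total length from $S^g$. Keep $q_g$ bundles in $g$ and set the other $2t_h$ aside.
\item For each such group, hand two of the bundles set aside to each of the $t_h$ pooled machines of classes $0,\ldots,h-L$. Jobs handed to a machine of group $g'$ join $S^{g'}$.
\item From each lower group with fewer than $K_0$ machines, remove all jobs. From each other lower group $g$, with $q$ machines, remove the jobs having more than $\delta q$ neighbors in $\bigcup_iB^g_i$.
\item Choose a group $g_0$ of class 0 with $q_{g_0}\geq K_0$. Add the removed jobs and the jobs of color $*$ to $S^{g_0}$.
\item Schedule each group that has jobs by Lemma \ref{pack}.
\end{enumerate}
\end{algorithm}

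\begin{lemma}\label{convert}
\emph{\texttt{Algorithm 2}} runs in polynomial time and returns a schedule with loads at most $(1+7\eps)c_i$.
\end{lemma}
\begin{proof}
The named machines receive independent sets of total length at most $(1+\eps)c_i$. We check the assumptions of Lemma \ref{pack} for the groups.

In Step 2, the length that a bundle takes from $S^g$ exceeds the average by at most $\eps\kappa_h$, so it is at most $(\pi_0+2\eps)\kappa_h$. The whole bundle has length at most $(1+3\eps)\kappa_h\leq2\kappa_h$. By (\ref{defL}), the total length handed in Step 3 to one machine of class $h'$ is at most
$$\sum_{h\geq h'+L}4P\kappa_h\leq4P(r+1)(1+\eps)^{-L}\kappa_{h'}\leq\eps\kappa_{h'}.$$
In particular, each of these jobs has length at most $\eps\kappa_{h'}$. Thus after Step 3 every group with $q$ machines, upper or lower, satisfies (a) and (b), and even
$$p(S^g)\leq q(\pi_0+3\eps)\kappa_h.$$

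Consider a lower group in Step 4. If $q<K_0$, its jobs have total length at most $q(1+4\eps)\kappa_h\leq2K_0\kappa_h$. Otherwise, by Lemma \ref{degree}, at most $K_0$ jobs are removed, each of length at most $\kappa_h$. A class has at most $P+1$ groups, so by (\ref{defL}) the total length removed is at most
$$2K_0(P+1)(r+1)(1+\eps)^{-L}\kappa_0\leq\eps\kappa_0.$$
The jobs of color $*$ also have total length at most $\eps\kappa_0$. The group $g_0$ exists because $m_0\geq1$. It still satisfies (b) after Step 5, because $q_{g_0}\geq2$.

Every group that now has jobs has at least $K_0$ machines. The lower groups satisfy (c) by Step 4. In an upper group the sets $B^g_i$ have not changed, and no job in the group was colored with a named machine. So (c) follows from (F5).
\end{proof}

The two cases combine into one procedure.

\begin{algorithm}
\caption{Scheduling with a trial length $T$}
\textbf{Input:} A graph $G$ of treewidth at most $k$, job lengths, and capacities $c_1\geq\cdots\geq c_m$.\\
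\textbf{Output:} A schedule with loads at most $(1+7\eps)c_i$, or failure.
\begin{enumerate}
\item If $m\leq H$, or no $K$ of the first $H$ machines have equal capacity, apply Corollary \ref{logm} to the first $\min\{m,H\}$ machines with bounds $(1+2\eps)c_i$.
\item Otherwise apply Lemma \ref{find} to every plan. If this yields a coloring that nearly follows its plan, call \texttt{Algorithm 2}.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{main}
For every fixed $k$, the problem $Q|\,\mathrm{treewidth}(G)\leq k\,|C_{\max}$ has a \emph{PTAS}. The job lengths, the number of machines and their speeds are part of the input. If no schedule exists, the algorithm reports this.
\end{theorem}
\begin{proof}
\texttt{Algorithm 3} runs in polynomial time. Suppose that some schedule fits. If Step 1 is taken, it succeeds by Lemma \ref{head} and Corollary \ref{logm}, and the loads are at most $(1+\eps)(1+2\eps)c_i\leq(1+7\eps)c_i$. If Step 2 is taken, it succeeds by Lemmas \ref{exists}, \ref{find} and \ref{convert}.

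If a schedule exists, then $1/s_1\leq C^*_{\max}\leq\sum_vp_v/s_m$. Run \texttt{Algorithm 3} for all values $T=(1+\eps)^i/s_1$, $i\geq0$, up to $(1+\eps)\sum_vp_v/s_m$, and return the shortest schedule found. There are polynomially many such values, and one of them satisfies $C^*_{\max}\leq T\leq(1+\eps)C^*_{\max}$. For this value an optimal schedule fits. Since $c_i\leq(1+\eps)Ts_i$, we obtain a schedule of length at most
$$(1+7\eps)(1+\eps)^2C^*_{\max}\leq(1+14\eps)C^*_{\max}.$$
If all runs fail, then no schedule exists.
\end{proof}

Together with Theorem \ref{planar} and the result of \cite{rs} quoted in Section \ref{hard}, this gives the classification.

\begin{corollary}\label{dich}
Let $\mathcal G$ be a minor-closed class of graphs. If $\mathcal G$ has bounded treewidth, then $Q|G\in\mathcal G|C_{\max}$ has a \emph{PTAS}. Otherwise, unless $\mathrm P=\mathrm{NP}$, it has no polynomial time $n^{1/2-\eta}$-approximation algorithm for any fixed $0<\eta<1/2$, even for unit jobs, three machines and bipartite members of $\mathcal G$. \hfill$\Box$
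\end{corollary}

\section{Final remarks}
The degree of the polynomial in Theorem \ref{main} grows very quickly with $1/\eps$, and the algorithm is not meant for practical use. By Theorem \ref{noeptas}, some dependence of the degree on $\eps$ is unavoidable unless $\mathrm{FPT}=\mathrm W[1]$. That reduction uses jobs of different lengths, so it leaves open whether an EPTAS exists for unit jobs and bounded treewidth.

The tree decomposition enters only in Corollary \ref{logm} and Lemma \ref{find}. The other lemmas of Section \ref{many} use just inequality (\ref{sparse}) and a proper coloring with $k+1$ colors. They therefore hold for all $k$-degenerate graphs, including the graphs of bounded degree studied in \cite{fk}. Those graphs have unbounded treewidth, so Theorem \ref{main} does not cover them. For them the lemmas still reduce scheduling on any number of machines, at a loss of a factor $1+O(\eps)$, to polynomially many coloring problems with $O(\log n)$ colors.

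\end{document}
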